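# Noisy gradient descent learns random fixed-size holographic quantum circuits in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holographic quantum circuit sampling (HQCS) generates a length-$T$ time series with $N_A$ memory qubits, $N_B$ data qubits and a separately trained unitary at each step. Its loss is known not to concentrate exponentially in $T$, which leaves open whether training finds the target. Here we prove a global learning guarantee for Haar-random targets of the same size as the model, assuming noiseless circuits, a maximally mixed start and a universal block ansatz. Noisy gradient descent from random parameters, applied to a reweighted maximum mean discrepancy on windows of $4\lceil N_A/N_B\rceil+3$ outputs, learns the entire trajectory distribution to total variation distance $\epsilon$. It uses $\mathrm{poly}(T/\epsilon)$ samples, circuit runs and time, with a degree that depends on the registers and ansatz. We also identify a quantum obstacle that training must overcome: domain walls between the target circuit and its complex conjugate. They create $2^{\Omega(T)}$ poor local minima, and they force every successful rule based on window statistics to use windows $T^{\Omega(1)}$ steps away. Given exact window statistics, one extra memory qubit reduces this distance to a constant.

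## I. Introduction

A generative model is useful only if its parameters can be found. For quantum circuits, trainability is usually assessed through the variance of the loss at random initialization [2, 3]. Zhang, Lee, Finke and Zhuang [1] proved that this variance decays only polynomially with sequence length for HQCS with the maximum mean discrepancy (MMD) loss. They observed successful training numerically and asked how target memory, memory qubits and training-window length together govern accurate learning.

Two gaps separate a variance bound from a learning guarantee. First, a loss that does not concentrate can still be full of traps [4, 5]. The usual routes to global convergence need overparameterization [6], a constant number of parameters [7], or time exponential in the number of parameters [8]. HQCS has $\Theta(T)$ parameters and exponentially many outcomes, so none of these routes is efficient for it. Second, a small MMD need not mean that the trajectory distributions are close in total variation.

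In this work, we close both gaps for random targets from the model class, at fixed register size and in the setting of Sec. II. Our main result, Theorem 3, is that noisy gradient descent on a reweighted window loss learns the full distribution in polynomial time, with gradients estimated from finitely many shots. It covers Haar-random circuits, as well as arbitrary circuits after a random perturbation of inverse-polynomial size.

The analysis reveals an obstacle tied to independent temporal parameterization. A short window generically determines its central blocks up to a change of memory basis and complex conjugation, that is, time reversal. A change of basis can be absorbed into a neighboring block, but conjugation cannot, because it is not a quantum operation. Different stretches of the model can therefore settle on incompatible solutions. Theorem 1 shows that the resulting domain walls create exponentially many traps, however deep each block is. Theorem 2 shows that local training needs polynomially many iterations to remove them.

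## II. Generative learning task

The registers $A$ and $B$ have $N_A,N_B\ge1$ qubits and dimensions $d_A,d_B$, with $d=d_Ad_B$. Step $t$ applies a block $U_t$ to $AB$, measures $B$ with outcome $z_t$, and keeps both registers without reset.

All circuits are noiseless and start in $I/d$, that is, in a uniformly random basis state. This makes each output uniform, as the copula normalization of Ref. [1] calls for. (The simulations there use the all-zero state.) Each step preserves $I/d$ on average, so a word $w=(z_s,\dots,z_t)$ has probability

$$
\frac1d\operatorname{Tr}(K_wK_w^\dagger),\qquad K_w=K^t_{z_tz_{t-1}}\cdots K^{s+1}_{z_{s+1}z_s},\qquad K^t_{z'z}=(I\otimes\langle z'|)U_t(I\otimes|z\rangle). \tag{1}
$$

The target distribution $P$ is generated by unknown blocks $U_t$. The model distribution $Q$ is generated on the same registers by blocks $U'_t=\mathcal U(\theta_t)$, where $\theta_t\in(\mathbb R/2\pi\mathbb Z)^p$. Primed operators refer to the model. The ansatz $\mathcal U$ is a product of $p$ Pauli rotations and fixed real gates. We assume that it is *universal*, meaning that it reaches every unitary up to a phase. Suitable layouts of $R_y$, $R_z$ and CNOT gates have this property [9].

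Fix a window length

$$
\ell\ge4\lceil N_A/N_B\rceil+3,
$$

and let $T\ge\ell$. For $1\le s\le M:=T-\ell+1$, window $s$ consists of $z_s,\dots,z_{s+\ell-1}$. Its distributions $P_s,Q_s$ depend only on blocks $s+1,\dots,s+\ell-1$, which we call its blocks. The windowed MMD of Ref. [1] is

$$
\mathcal L=\frac1M\sum_sL_s,\qquad L_s=(P_s-Q_s)^{\mathsf T}\Gamma(P_s-Q_s).
$$

We assume that the kernel matrix $\Gamma$ is positive definite with entries in $[0,1]$, as holds for Gaussian and Laplace kernels with an injective readout. Then $L_s\le\min\{2,\|P_s-Q_s\|_1^2\}$.

These assumptions are in force throughout. Positive constants $c,C$ may change between lines. They depend only on $N_A,N_B,\ell,\Gamma$ and, in Theorem 3, on the ansatz.

## III. Challenges from time-reversal domain walls

Conjugating every block of a window leaves Eq. (1) unchanged. A model that copies the target up to some time and its conjugate afterwards therefore fits every window except those at the junction. Such a wall can be pinned where the target happens to be nearly real.

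**Theorem 1 (Exponentially many traps).** *Let the target blocks be independent and Haar-random, and let $T\ge C$. With probability at least $1-e^{-cT}$, there are at least $2^{cT}$ disjoint open sets of parameters with the following properties. Each contains a local minimum of $\mathcal L$, satisfies $\mathcal L\ge c$ throughout, and cannot be left by a continuous path along which $\mathcal L$ is nonincreasing.*

The proof is in Appendix C. The global minimum is zero and $c$ does not depend on $p$, so deeper blocks do not remove the traps.

Walls also limit the speed of training. A learning rule has *radius* $R$ if each output block $U'_t$ is a measurable function of the distributions $P_s$ with $|s-t|\le R$ and of a shared random seed independent of the target. For example, $J$ iterations of gradient descent on a sum of window terms have radius at most $J\ell$. This remains true with any target-independent initialization, momentum, coordinatewise adaptive steps, injected noise, or sampling with a separate batch for each window.

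**Theorem 2 (Locality separation from one qubit).** *Let the target blocks be independent and Haar-random.*

*(a) If $R\ge2$ and $T\ge CR$, every rule of radius $R$ with $N_A$ memory qubits satisfies, with probability at least $1-e^{-T/(CR)}$,*

$$
\mathrm{TV}(P,Q)\ge1-\exp(-T/R^C).
$$

*(b) With $N_A+1$ memory qubits, some rule of radius $\ell$ gives $Q=P$ almost surely.*

The proof is in Appendix D. Part (a) holds even with unlimited data and computation. It shows that local training of a model of the target's size needs $T^{\Omega(1)}$ iterations.

## IV. Global training in polynomial time

Injected noise can move walls, but it also blurs the windows that are already fitted. To reconcile the two effects, we train on

$$
H(\theta)=\sum_s\psi(L_s),\qquad\psi(x)=(x+\eta)^\alpha-\eta^\alpha,
$$

with small $\alpha,\eta>0$. This loss has the same zeros as $\mathcal L$. Its gradient is a weighted sum of the MMD gradients $\nabla L_s$, with large weights on well-fitted windows.

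Starting from uniformly random angles, we repeat

$$
\theta\leftarrow\theta-\tau\beta\,\widehat{\nabla H}(\theta)+\sqrt{2\tau}\,\xi, \tag{2}
$$

where $\xi$ is a fresh standard Gaussian vector, and output the last iterate. The parameter-shift rule [10] gives

$$
\partial_iL_s=(Q_s^{i,+}-Q_s^{i,-})^{\mathsf T}\Gamma(Q_s-P_s), \tag{3}
$$

where $Q^{i,\pm}$ has angle $i$ shifted by $\pm\pi/2$. The estimate $\widehat{\nabla H}$ replaces each window distribution in $\nabla H$ by its empirical frequencies in a fresh batch of $N_s$ samples.

**Theorem 3 (Learning the trajectory distribution).** *Let the target blocks be independent, each with density at most $D$ relative to Haar measure, and let $0<\epsilon<1/2$. There are hyperparameters, depending on $T,D,\epsilon$ but not on the target, for which Eq. (2) yields*

$$
\mathrm{TV}(P,Q)\le\epsilon
$$

*with probability at least $1-\epsilon$ over the target and the algorithm. It uses at most $(TD/\epsilon)^C$ target samples, circuit runs and arithmetic operations.*

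Appendix E proves a formal version under a deterministic condition on the target. Haar-random targets have $D=1$. Perturbing each block of an arbitrary circuit uniformly within distance $r$ gives $D=O(r^{-d^2})$.

Some genericity is necessary. A circuit can store $z_1$, emit independent uniform symbols, and finally output either $z_1$ or its complement. The two choices have disjoint supports but agree on all windows shorter than $T$.

## V. Discussion

For random targets whose memory matches the model, windows of length $O(1+N_A/N_B)$ suffice, and local training takes $T^{\Theta(1)}$ iterations at fixed accuracy. This gives a quantitative answer, in that setting, to the question raised in Ref. [1].

The results have several limits. The degree in Theorem 3 is not explicit and is likely large. The theorem uses the reweighted loss, and it does not cover pure initial states, hardware noise or targets outside the model class. Theorem 1 does not show that noiseless gradient descent from a random start enters a trap. No quantum speedup is claimed, since circuits of fixed size are classically simulable. Finally, the rule in Theorem 2(b) is algebraic, and it remains open whether gradient training also benefits from one spare qubit.

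## Appendix A: On related works

Spectral methods learn well-conditioned hidden Markov models [11] and finitely correlated states [12] from local statistics. The first step of Lemma 5 is their rank argument. In the quantum case these methods return a linear representation that need not be a circuit, whereas Theorem 3 concerns gradient training of the circuit itself. Identifiability of quantum Markov chains up to unitaries is known for quantum outputs [13], and the conjugation ambiguity is familiar from self-testing [14].

Exponentially many local minima were constructed for particular shallow circuits in Ref. [5]. Ref. [15] reports an absence of poor local minima in energy minimization with sequential circuits. Theorem 1 shows that fitting classical outputs behaves differently, even for typical targets. Theorem 2(a) uses the causality argument behind Kibble's defect formation and locality bounds in distributed computing [16].

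Appendix E adapts three standard tools: the cut-width bound for spin dynamics [17], the Girsanov analysis of stochastic gradient Langevin dynamics [8], and the Peierls argument [18]. The reweighting and the splicing of Lemma 7 let them deliver inverse-polynomial error on every window while the mixing time stays polynomial.

## Appendix B: Rigidity of a window

This section shows that a well-fitted window identifies its central blocks. Lemma 4 supplies the genericity conditions, Lemmas 5 and 6 give exact and approximate identification, and Lemma 7 joins windows together.

Set $h=2\lceil N_A/N_B\rceil$ and $h'=\ell-3-h\ge h$. *Cut* $t$ is the moment after output $z_t$. Window $s$ has *central cuts* $s+h,s+h+1,s+h+2$ and *central blocks* $s+h+1,s+h+2$.

We allow the model to enter the window in any state $\rho=\sum_z\rho_z\otimes|z\rangle\langle z|$ at cut $s$, and write $Q_s^\rho,L_s^\rho$ for the resulting distribution and loss. At a central cut $t$, define

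$$
X_w=K_wK_w^\dagger/d,\qquad X'_w=K'_w\rho_{z_s}K_w'^\dagger,\qquad Y_v=K_v^\dagger K_v,\qquad Y'_v=K_v'^\dagger K'_v,
$$

for $w=(z_s,\dots,z_t)$ and $v=(z_t,\dots,z_{t+h'})$. If $w$ and $v$ agree on $z_t$, their joint probability is $\operatorname{Tr}(Y_vX_w)$.

Write $X^+=X$ and $X^-=\overline X$. A *gauge* $g$ at cut $t$ consists of a sign $\chi$ and unitaries $V_z$ on $A$. It acts on Hermitian operators attached to the value $z_t=z$ by $gX=V_zX^\chi V_z^\dagger$. Since $d_A\ge2$, gauges of opposite signs are different maps. Let $g_t$ minimize

$$
m_t(g)=\sum_v\|Y'_v-gY_v\|_\infty.
$$

The *orientation* $\chi_t$ is the sign of $g_t$, or $0$ if both signs attain the minimum. It depends only on blocks $t+1,\dots,t+h'$ of the two circuits, and it flips when those of either circuit are conjugated.

The *misfit* of block $t$, relative to gauges $g,\tilde g$ at cuts $t-1,t$, is

$$
\max_z\ \max_{X=X^\dagger,\ \|X\|_1\le1}\ \sum_{z'}\left\|K'^{\,t}_{z'z}(gX)K'^{\,t\dagger}_{z'z}-\tilde g\big(K^t_{z'z}XK^{t\dagger}_{z'z}\big)\right\|_1.
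$$

Finally, with $t=s+h$, define two loops based at the value $z_t=0$:

$$
G=(K^{t+2}_{00}K^{t+1}_{00})^{-1}K^{t+2}_{01}K^{t+1}_{10},\qquad F=(K^{t+1}_{00})^{-1}K^{t+1}_{01}(K^{t+1}_{11})^{-1}K^{t+1}_{10}.
$$

**Lemma 4 (Generic windows).** *There is a real polynomial $\Delta:U(d)^{\ell-1}\to[0,1]$ satisfying*

$$
\Pr_{\rm Haar}[\Delta\le x]\le Cx^c, \tag{4}
$$

*whose value $\Delta_s$ on the target blocks of window $s$ is positive only if the following hold.*

1. *At each central cut and for each value of $z_t$, both $\{X_w\}$ and $\{Y_v\}$ span the Hermitian operators on $A$.*
2. *All operators $K_{z'z}$ of the central blocks are invertible.*
3. *For the eigenvalues $\lambda_i$ of $G$, the numbers $\lambda_i\lambda_m\overline{\lambda_j\lambda_n}$ with $i\le m$ and $j\le n$ are distinct.*
4. *All entries of $F$ in an eigenbasis of $G$ are nonzero.*

**Proof.** After inverses are replaced by adjugates, each condition is the nonvanishing of a polynomial in the real and imaginary parts of the entries. For condition 3, use the discriminant of $\mathrm{Sym}^2G\otimes\mathrm{Sym}^2\overline G$. When $G$ has simple spectrum, condition 4 is equivalent to linear independence of the matrices $G^iFG^j$ with $0\le i,j<d_A$. We give a separate example for each polynomial.

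For condition 1, pair up to $N_B$ memory qubits with data qubits, whose values are known from the last output. A first block rotates each paired data qubit to Bloch vector $\pm(1,1,1)/\sqrt3$ and then maps the Bell basis of the pair to the computational basis. A second block swaps each pair. The two outputs complete a Bell measurement, whose four effects on the memory qubit form a regular tetrahedron and hence span. Repeating this on the remaining memory qubits gives spanning effects after $h$ steps, and further outputs only refine them. The operators $dX_w$ are the effects of the reversed adjoint circuit, so the construction also covers them.

For condition 2, take the identity on $A$ tensored with the Fourier transform on $B$.

For conditions 3 and 4, let the two central blocks act on the values $z\in\{0,1\}$ as

$$
\begin{pmatrix}\cos\Theta&-\sin\Theta\\ \sin\Theta&\cos\Theta\end{pmatrix},\qquad\frac1{\sqrt2}\begin{pmatrix}I&W\\ I&-W\end{pmatrix},
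$$

and trivially on other values, with $\Theta$ Hermitian and $W$ diagonal unitary. Then $G=(\cos\Theta)^{-1}W\sin\Theta$ and $F=-\tan^2\Theta$. Diagonal $\Theta$ gives arbitrary nonzero $\lambda_i$, and a generic choice satisfies condition 3. For condition 4, let $W$ have distinct entries and let $\Theta=\pi I/4+xE$, where $E$ is the all-ones matrix. An eigenbasis of $G$ lies within $O(x)$ of the standard basis. In that basis $F=-I-4xE+O(x^2)$, which has no zero entry for small $x\ne0$.

Let $\Delta$ be the normalized product of the squared moduli of these polynomials. It is not identically zero because $U(d)^{\ell-1}$ is a connected analytic manifold. A nonzero analytic function on a compact connected analytic manifold has an integrable negative power [19], so Markov's inequality gives Eq. (4). ∎

**Lemma 5 (Exact rigidity).** *Suppose $\Delta_s>0$ and $Q_s^\rho=P_s$. Then each central cut has a unique gauge map with $Y'_v=g_tY_v$ for all $v$. The three gauges have the same sign, satisfy $X'_w=g_tX_w$, and give both central blocks zero misfit.*

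**Proof.** Fix a central cut $t$ and a value $z_t=z$. The matrix $\operatorname{Tr}(Y_vX_w)=\operatorname{Tr}(Y'_vX'_w)$ has rank $d_A^2$, so the primed families also span. Any linear relation among the $X_w$ therefore holds among the $X'_w$. Hence $X_w\mapsto X'_w$ defines an invertible linear map $S_{t,z}$ with

$$
\operatorname{Tr}(Y'_v\,S_{t,z}X)=\operatorname{Tr}(Y_vX). \tag{5}
$$

Summing over $v$ shows that $S_{t,z}$ preserves the trace. Write $\mathrm{Ad}_KX=KXK^\dagger$. Appending a symbol to $w$ gives, for each central block,

$$
\mathrm{Ad}_{K'_{z'z}}S_{t,z}=S_{t+1,z'}\mathrm{Ad}_{K_{z'z}}. \tag{6}
$$

Thus these $K'_{z'z}$ are invertible, and $S=S_{s+h,0}$ intertwines $\mathrm{Ad}_G,\mathrm{Ad}_F$ with $\mathrm{Ad}_{G'},\mathrm{Ad}_{F'}$. Extend these maps complex-linearly.

Let $u_i$ be the eigenvectors of $G$. Then $\mathrm{Ad}_G$ has eigenvectors $u_iu_j^\dagger$ and eigenvalues $\lambda_i\overline{\lambda_j}$. By condition 3, these eigenvalues are distinct, they are real only for $i=j$, and their moduli determine $\{i,j\}$. Since $\mathrm{Ad}_{G'}$ has the same spectrum, we can order the eigenvalues of $G'$ so that $|\lambda'_i|=|\lambda_i|$. For each pair $i\ne j$, the number $\lambda'_i\overline{\lambda'_j}$ then equals $\lambda_i\overline{\lambda_j}$ or its conjugate.

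Around a triangle $i,j,m$, the product of these numbers is $|\lambda_i\lambda_j\lambda_m|^2$ for both circuits. If exactly one or exactly two factors were conjugated, the exceptional factor would be real, which is impossible. So either all pairs are conjugated or none is. Conjugating the model and $\rho$ if necessary, which reverses the sign of every gauge, we may assume that none is. Then

$$
S(u_iu_j^\dagger)=a_{ij}u'_iu_j'^\dagger
$$

for some scalars $a_{ij}$.

Write $Fu_1=\sum_if_iu_i$ and $F'u'_1=\sum_if'_iu'_i$. By condition 4, all $f_i\ne0$. Applying $S\,\mathrm{Ad}_F=\mathrm{Ad}_{F'}S$ to $u_1u_1^\dagger$ gives

$$
a_{ij}f_i\overline{f_j}=a_{11}f'_i\overline{f'_j}.
$$

Hence $S=a_{11}\mathrm{Ad}_V$ with $Vu_i=(f'_i/f_i)u'_i$. Trace preservation gives $a_{11}V^\dagger V=I$, so $S$ is a unitary conjugation.

By Eq. (6), every other $S_{t,z}$ has the form $\mathrm{Ad}_V$, and trace preservation makes that $V$ unitary. Take these maps as the gauges. Eq. (5) gives $Y'_v=g_tY_v$, and uniqueness follows from condition 1. ∎

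We next use the Łojasiewicz inequality [20]. If $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set and $f_2$ vanishes wherever $f_1$ does, then $|f_2|\le C|f_1|^c$.

**Lemma 6 (Approximate rigidity).** *There are $C_0$ and $c_0\in(0,1]$ with the following property. For $\Delta_s>0$, put*

$$
\delta_s^\rho=C_0(L_s^\rho)^{c_0}/\Delta_s^2.
$$

*For any minimizers $g_t$ at the central cuts, the quantities $m_t(g_t)$ and $\sum_w\|X'_w-g_tX_w\|_1$ and both central misfits are at most $\delta_s^\rho$. If $\delta_s^\rho<1$, the three orientations are equal and nonzero.*

**Proof.** The two sets of blocks, the state $\rho$ and the gauges range over compact semialgebraic sets. By Lemma 5, $\Delta_s\sum_t\min_gm_t(g)$ vanishes wherever $L_s^\rho$ does. Therefore

$$
\sum_t\min_gm_t(g)\le C(L_s^\rho)^c/\Delta_s.
$$

Now treat the three gauges as free variables. Let $\Phi$ be the sum of the quantities in the statement, plus $1$ if the signs are not all equal. This function is continuous because the sign is a discrete coordinate. By Lemma 5, $\Delta_s\Phi$ vanishes wherever $L_s^\rho+\sum_tm_t(g_t)$ does.

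Applying the inequality again and inserting minimizers gives $\Phi\le\delta_s^\rho$. If $\delta_s^\rho<1$, every choice of minimizers has equal signs, which also excludes ties. ∎

We write $\delta_s$ when $\rho=I/d$. For $\delta<1$, a *$\delta$-run* is a set of $\ell$ consecutive windows with $\delta_j\le\delta$. Neighboring windows share central cuts, so a run has a single orientation.

**Lemma 7 (Propagation and splicing).**

*(a) If some sequence of gauges gives every block of window $s$ misfit at most $\delta$, then $L_s\le(\ell\delta)^2$.*

*(b) If all $\Delta_s>0$, then $\|P-Q\|_1\le T\max_s\delta_s$.*

*(c) Let one $\delta$-run end at window $s$ and another, of the same orientation, begin at $s'>s$. Put $t=s+h+1$ and $t'=s'+h+1$. Model blocks $t+1,\dots,t'$ can be replaced so that windows made entirely of replaced blocks have zero loss. The other windows containing a replaced block, at most $2\ell$ in number, then have loss at most $(\ell\delta)^2$. For opposite orientations, the same holds after conjugating all model blocks beyond $t'$. Either run may be omitted by taking $t=0$ or $t'=T$.*

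**Proof.** Follow the unnormalized memory states of both circuits, and let $E_j=\sum_w\|X'_w-g_jX_w\|_1$ at cut $j$. For Hermitian $X$ we have $\sum_{z'}\|K'_{z'z}XK_{z'z}'^\dagger\|_1\le\|X\|_1$, and $\sum_w\|X_w\|_1=1$. So a block increases $E_j$ by at most its misfit.

For (a), start at cut $s$, where $E_s=0$ because gauges fix $I/d$, and take traces at the end.

For (b), put $\delta=\max_s\delta_s$ and use words starting at time $1$. Lemma 6 gives $E_{h+1}\le\delta$ and bounds every misfit up to cut $T-h'$ by $\delta$. The remaining outputs add at most $m_{T-h'}(g_{T-h'})\le\delta$. There are at most $T$ terms.

For (c), Lemma 6 bounds by $\delta$ the misfits of blocks $t-\ell+1,\dots,t$ and $t'+1,\dots,t'+\ell$. Let $\chi$ be the common orientation. Let $\mathsf V_t,\mathsf V_{t'}$ be the unitaries $\sum_zV_z\otimes|z\rangle\langle z|$ of $g_t,g_{t'}$, and set $\mathsf V_j=I$ in between and at an omitted end. Choose

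$$
U'_j=\mathsf V_jU_j^\chi\mathsf V_{j-1}^\dagger,\qquad t<j\le t', \tag{7}
$$

which the ansatz reaches up to a phase. These blocks have zero misfit, so (a) gives the claim. For opposite orientations, conjugating the blocks beyond $t'$ together with their gauges reverses the sign and preserves their misfits. ∎

## Appendix C: Proof of Theorem 1 in the main text

We locate places where a wall is cheap, flanked by stretches where it is expensive. We then minimize the loss with prescribed orientations and show that the constraints are inactive.

**Choice of cells.** Choose $\ell-1$ unitaries whose periodic repetition has $\Delta_s>\Delta_0>0$ on every window. A generic choice works. Fix $\epsilon_0>0$ so that $L_s\le\epsilon_0$ and $\Delta_s>\Delta_0$ imply $\delta_s<1$. Choose $m$ large and $\zeta$ small enough that

$$
\delta:=\frac{C_0}{\Delta_0^2}\left(\frac{4\ell}{\lfloor m/\ell\rfloor}\right)^{c_0}<1,\qquad2\ell(\ell\delta)^2+\ell(4\ell\zeta)^2<\epsilon_0. \tag{8}
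$$

A *guard* is a set of $m$ consecutive windows with $\Delta_s>\Delta_0$. A *cell* is a stretch of target blocks consisting of the blocks of a guard, then $2\ell$ blocks within operator distance $\zeta$ of $I$, then the blocks of a second guard. We also require $\Delta_s>\Delta_1$ for every window inside the cell.

For small $\Delta_1>0$, these conditions hold on a nonempty open set and so have positive Haar probability. Divide time into disjoint slots of this length. By Hoeffding's inequality, with probability at least $1-e^{-cT}$ the number of slots that are cells is $n\ge cT$.

**Constrained minimization.** Choose any subset of these cells. Let $\chi(j)$ start at $+$ and flip at the midpoint of each chosen cell. Let $\Omega$ be the set of parameters for which each of the $2n$ guards has $L_s\le\epsilon_0$ on all its windows and has the orientation prescribed by $\chi$.

Under the loss constraints, each guard has one nonzero orientation, which is locally constant in $\theta$. Hence $\Omega$ is compact, and each boundary point has a guard window with $L_s=\epsilon_0$. The set is nonempty, since it contains the model $U'_j=U_j^{\chi(j)}$. Let $\theta$ minimize $\sum_sL_s$ on $\Omega$.

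First, the total loss of each guard is at most $4\ell$. Indeed, replacing its blocks by $U_j^{\chi(j)}$ stays in $\Omega$, removes that loss, and raises at most $2\ell$ other windows by at most $2$ each. By pigeonhole, each guard contains a $\delta$-run.

Next, suppose that some guard has a window with $L_s=\epsilon_0$. Take $\delta$-runs in the preceding and following guards, using the end of the chain if there is no such guard. Replace the blocks between them as in Eq. (7), with $\chi(j)$ in place of $\chi$.

This interval contains at most one sign change. The proof of Lemma 7(c) applies to every window that does not straddle it. At most $\ell$ windows do, and each of their blocks differs from the target block by at most $2\zeta$, so each has loss at most $(4\ell\zeta)^2$. By Eq. (8), the affected windows now have total loss below $\epsilon_0$.

The new point lies in $\Omega$. The loss constraints hold, the middle guard has the prescribed orientation, and each neighboring guard retains an unchanged window at the far end of its run. The total loss has strictly decreased, which contradicts minimality.

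**Conclusion.** No minimizer lies on $\partial\Omega$. Thus $\{\theta\in\Omega:\mathcal L(\theta)<\min_{\partial\Omega}\mathcal L\}$ is open, contains a local minimum, and cannot be left without increasing $\mathcal L$. Different subsets of cells give disjoint sets.

In a chosen cell the two guards have opposite orientations. By Lemma 6, some window of the cell has $L_s\ge(\Delta_1^2/C_0)^{1/c_0}$. At least $2^{n-1}$ subsets contain $n/2$ or more cells, and for these $\mathcal L\ge c$ throughout $\Omega$. ∎

## Appendix D: Proof of Theorem 2 in the main text

### 1. Lower bound on the radius

The proof finds walls in many disjoint segments and shows that each wall is visible after any history.

Fix the seed, and let $n=C_1R>2(R+2\ell)$ for a large integer constant $C_1$. Divide time into $\lfloor T/4n\rfloor$ segments $\{r+1,\dots,r+4n\}$. Call a segment *marked* if the following three events hold.

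1. It is false that $\chi_{r+2n}=\chi_{r+3n}\ne0$.
2. Every window in the segment has $\Delta_s\ge n^{-C_2}$.
3. The outcome-averaged target channel of steps $r+1,\dots,r+n$ sends every state within trace norm $\kappa^{n/4}$ of $I/d$, where $\kappa=(d_A^2d_B-1)/(d^2-1)<1$.

The orientation $\chi_t$ is a function of the target blocks within distance $R+2\ell$ of $t$. Conjugate these blocks for $t=r+2n$. This preserves Haar measure and all the window distributions from which model blocks $t+1,\dots,t+h'$ are computed. It therefore flips $\chi_{r+2n}$ and leaves $\chi_{r+3n}$ unchanged. So event 1 has probability at least $1/2$.

By Eq. (4), event 2 fails with probability at most $1/8$ for large $C_2$.

For event 3, the Haar mixing lemma of Ref. [1] states that one outcome-averaged step $\mathcal T_U$ satisfies $\mathbb E\|\mathcal T_UX\|_2^2=\kappa\|X\|_2^2$ for traceless Hermitian $X$. Iterate this, sum over an orthonormal basis, and use $\|X\|_1\le\sqrt d\|X\|_2$. By Markov's inequality, the failure probability is at most $d^3\kappa^{n/2}\le1/8$.

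Each segment is thus marked with probability at least $1/4$. These events depend on disjoint sets of target blocks and are independent. By Hoeffding's inequality, at least $T/(64n)$ segments are marked with probability at least $1-e^{-T/(256n)}$.

Consider a marked segment and any history $z_1,\dots,z_r$ that is possible under both $P$ and $Q$. Conditional on it, the model distribution of a later window $s$ is $Q_s^\rho$ for some $\rho$. By event 1 and Lemma 6, some window with central cuts in $[r+2n,r+3n]$ has $\delta_s^\rho\ge1$. By event 2, this window satisfies $\|P_s-Q_s^\rho\|_1\ge n^{-C}$. By event 3, its conditional target distribution is within $\kappa^{n/4}$ of $P_s$. For large $C_1$, the two conditional distributions of the segment are therefore at total variation distance at least $n^{-C_3}$, whatever the history.

The coefficient $\mathrm{BC}(P,Q)=\sum\sqrt{PQ}$ satisfies $1-\mathrm{TV}\le\mathrm{BC}\le\sqrt{1-\mathrm{TV}^2}$. Summing out the segments from last to first gives

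$$
1-\mathrm{TV}(P,Q)\le(1-n^{-2C_3})^{T/(128n)}\le\exp(-T/R^C).\qquad\blacksquare
$$

### 2. Construction with one extra qubit

Almost surely all $\Delta_s>0$. For each $s$, choose $\ell-1$ blocks that generate $P_s$, using a fixed semialgebraic selection that depends on $P_s$ alone. Lemma 5 relates this local solution to the target through gauges $g_t^{(s)}$.

The cut $t=s+h+1$ is central for windows $s$ and $s+1$. The gauge $r_t=g_t^{(s+1)}(g_t^{(s)})^{-1}$ is the unique one carrying the effects of solution $s$ to those of solution $s+1$. It is therefore determined by $P_s$ and $P_{s+1}$.

Run solution $1$ up to cut $h+2$. Then, for $s=1,\dots,M-1$, apply $r_{s+h+1}$ followed by block $s+h+2$ of solution $s+1$. Finish with the remaining blocks of solution $M$. By Lemma 5 this procedure has distribution $P$, although it may use antiunitary gauges.

To make it a circuit, double the memory and represent $X$ by $(X\oplus\overline X)/2$. Replace each block $U$ by $U\oplus\overline U$. Replace a gauge of sign $+$ or $-$, respectively, by the unitary

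$$
\begin{pmatrix}V_z&0\\0&\overline{V_z}\end{pmatrix}\qquad\text{or}\qquad\begin{pmatrix}0&V_z\\\overline{V_z}&0\end{pmatrix},
$$

controlled on $B$, and absorb it into the preceding block. The doubled circuit starts maximally mixed and has the same output probabilities. Each of its blocks depends only on windows within distance $\ell$. ∎

## Appendix E: Proof of Theorem 3 in the main text

**Theorem 8 (Formal version of Theorem 3).** *Let $0<\Delta_*\le1$ and $0<\epsilon<1/2$. For suitable constants $C_4,\alpha_0,\beta_0$, set*

$$
\eta=(\epsilon\Delta_*/T)^{C_4},\qquad\alpha=\frac{\alpha_0}{\log(1/\eta)},\qquad\beta=\beta_0\log(1/\eta).
$$

*One can choose $1/\tau$, $N_s$ and the number of iterations, each at most $\eta^{-C}$, with the following property. For every target with $\min_s\Delta_s\ge\Delta_*$, the last iterate of Eq. (2) has $\mathrm{TV}(P,Q)\le\epsilon$ with probability at least $1-\epsilon/2$.*

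Theorem 3 follows by taking $\Delta_*=(\epsilon/TD)^C$. By Eq. (4), the condition on the target then fails with probability at most $CTD^\ell\Delta_*^c\le\epsilon/2$.

Let $\nu\propto e^{-\beta H}$, relative to normalized Lebesgue measure on the angles. Lemma 9 shows that a sample from $\nu$ fits every window. Lemma 10 bounds the Poincaré constant of $\nu$, and Lemma 11 shows that the algorithm samples from it. Fix

$$
b=c_0/8,\qquad\alpha_0=b^{-1}\log(16\ell),\qquad\beta_0=8\ell e^{\alpha_0/2}(p\ell+2).
$$

For large $C_4$, the number $\eta$ is below any required constant, $\alpha\le1$, and $\Delta_*\ge\eta^{c_0/8}$. In particular, $0\le\psi\le3$ on $[0,2]$.

**Lemma 9 (Absence of defects).** $\nu(\max_sL_s>\eta^b)\le2T\eta^2$.

**Proof.** Call a window *good* if $L_s\le\eta^{1/2}$ and *bad* if $L_s>\eta^b$. Any $\ell$ consecutive good windows form a $\delta$-run with $\delta=C_0\eta^{c_0/4}$. Since $\eta^\alpha=e^{-\alpha_0}$, we have

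$$
\begin{aligned}
x\le\eta&\ \Rightarrow\ \beta\psi(x)\le\beta_0,&\qquad x\le\eta^{2b}&\ \Rightarrow\ \psi(x)\le2e^{-2\alpha_0b},\\
x>\eta^{1/2}&\ \Rightarrow\ \psi(x)\ge\tfrac12e^{-\alpha_0/2},&x>\eta^b&\ \Rightarrow\ \psi(x)\ge\tfrac12e^{-\alpha_0b}.
\end{aligned} \tag{9}
$$

Given a bad window, let $s$ be the last earlier index that ends $\ell$ consecutive good windows, or $0$ if there is none. Let $s'$ be the first later index that begins $\ell$ consecutive good windows, or $M+1$ if there is none. Let $\mathcal E_{s,s'}$ be the event that some bad window yields this pair, and put $n=s'-s\ge2$.

Let $\mathcal J$ be the interval of blocks replaced in Lemma 7(c). It has at most $n+\ell\le\ell n$ blocks. Write $H=H_{\rm in}+H_{\rm out}$, where $H_{\rm in}$ collects the windows with a block in $\mathcal J$. There are at most $n+2\ell$ of these, and they include all windows strictly between $s$ and $s'$.

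*Cost before splicing.* Among the windows strictly between $s$ and $s'$, one is bad, and any $\ell$ consecutive ones include a window that is not good. So at least $\max\{1,\lfloor(n-1)/\ell\rfloor\}\ge n/(2\ell)$ of them are not good. Averaging the two resulting lower bounds from Eq. (9) gives

$$
H_{\rm in}\ge\frac14e^{-\alpha_0b}+\frac{n}{8\ell}e^{-\alpha_0/2}\qquad\text{on }\mathcal E_{s,s'}. \tag{10}
$$

*Cost after splicing.* Split the event into two parts according to whether Lemma 7(c) conjugates the blocks beyond $\mathcal J$. Let $\sigma$ be the corresponding map of the outside angles $y$. The fixed gates are real, so $\sigma$ only changes the signs of some angles. It preserves both Lebesgue measure and $H_{\rm out}$.

If $y$ occurs in the given part of the event, Lemma 7(c) provides inside angles compatible with $\sigma y$. By Eq. (3), $|\partial_iL_s|\le2$. Moving each inside angle by at most $\eta/(2p\ell)$ therefore changes each window loss by at most $\eta$. Throughout this cube, at most $2\ell$ windows of $H_{\rm in}$ have loss up to $(\ell\delta)^2+\eta\le\eta^{2b}$, and the others have loss at most $\eta$. Using Eq. (9) and $e^{\alpha_0b}=16\ell$, we obtain

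$$
\beta H_{\rm in}\le\frac\beta4e^{-\alpha_0b}+\beta_0(n+2\ell) \tag{11}
$$

on a cube of normalized volume at least $(\eta/2\pi p\ell)^{p\ell n}$.

*Comparison.* Eq. (10) bounds from above the integral of $e^{-\beta H}$ over the event at fixed $y$. Eq. (11) bounds from below the unrestricted integral at fixed $\sigma y$. Integrating over $y$ and adding the two parts gives

$$
\nu(\mathcal E_{s,s'})\le2\left(\frac{2\pi p\ell}{\eta}\right)^{p\ell n}e^{\beta_0(n+2\ell)}\,\eta^{(p\ell+2)n}\le(C\eta^2)^n\le\eta^n.
$$

Summing over $s$ and $n\ge2$ proves the lemma. ∎

**Lemma 10 (Poincaré inequality).** *For smooth $f$, we have $\operatorname{Var}_\nu f\le C_P\,\mathbb E_\nu|\nabla f|^2$, where $C_P=Te^{9\beta\ell}=T\eta^{-9\beta_0\ell}$.*

**Proof.** Let $\nu_t$ be the Gibbs measure obtained by deleting from $H$ the windows that contain block $t$. The deleted terms sum to a value in $[0,3\ell]$, so $e^{-3\beta\ell}\le d\nu/d\nu_t\le e^{3\beta\ell}$. Under $\nu_t$, the variables $\theta_{<t}$, $\theta_t$ and $\theta_{>t}$ are independent, and $\theta_t$ is uniform.

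Draw $x,y$ independently from $\nu$ and change $x$ into $y$ one block at a time. Cauchy–Schwarz gives

$$
\operatorname{Var}_\nu f\le\frac T2\sum_t\mathbb E\big[f(y_{<t},x_t,x_{>t})-f(y_{<t},y_t,x_{>t})\big]^2.
$$

In term $t$, replace $\nu\otimes\nu$ by $\nu_t\otimes\nu_t$ at the cost of a factor $e^{6\beta\ell}$. The expectation becomes $2\,\mathbb E_{\nu_t}\operatorname{Var}_{\theta_t}f$. The flat torus has Poincaré constant $1$, so this is at most

$$
2\,\mathbb E_{\nu_t}|\nabla_{\theta_t}f|^2\le2e^{3\beta\ell}\,\mathbb E_\nu|\nabla_{\theta_t}f|^2.
$$

Summing over $t$ completes the proof. ∎

**Lemma 11 (Finite steps and shots).** *With $1/\tau$, $N_s$ and the number of iterations at most $\eta^{-C}$, the law of the last iterate can be brought within total variation distance $\epsilon/4$ of $\nu$.*

**Proof.** Start the diffusion $d\theta=-\beta\nabla H\,du+\sqrt2\,dB_u$ from the uniform distribution. Its initial $\chi^2$ divergence from $\nu$ is at most $e^{3\beta T}$. By Lemma 10, this divergence decays at least as fast as $e^{-2u/C_P}$. At time $u_*=\lceil C_P(3\beta T+\log(8/\epsilon))\rceil\le\eta^{-C}$, the diffusion is within $\epsilon/8$ of $\nu$.

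We have $|\psi'|\le\eta^{-1}$ and $|\psi''|\le\eta^{-2}$, and the first two derivatives of each $L_s$ are bounded by constants. By Eq. (3), $\beta\nabla H$ is also a Lipschitz function of the window probabilities being estimated, with constant at most $\eta^{-C}$. Hence some $\Lambda\le\eta^{-C}$ bounds both $|\beta\widehat{\nabla H}|$ and the Lipschitz constant of $\beta\nabla H$ in $\theta$, and satisfies

$$
\mathbb E\big|\beta\widehat{\nabla H}(\theta)-\beta\nabla H(\theta)\big|^2\le\Lambda^2/N_s\qquad\text{for every }\theta.
$$

Interpolate Eq. (2) by a Brownian motion whose drift is held fixed during each step. All drifts are bounded, so Girsanov's theorem applies. It bounds the relative entropy of the algorithm's law at time $u_*$ with respect to that of the diffusion by

$$
\frac14\int_0^{u_*}\mathbb E\big|\beta\widehat{\nabla H}(\theta_{\tau\lfloor u/\tau\rfloor})-\beta\nabla H(\theta_u)\big|^2du\le\frac{u_*\Lambda^2}2\left(\frac1{N_s}+\tau^2\Lambda^2+2\tau pT\right).
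$$

Integers $N_s$ and $1/\tau$ of size $\eta^{-C}$ make this at most $\epsilon^2/32$. Pinsker's inequality then adds at most $\epsilon/8$ to the distance. The number of iterations is $u_*/\tau$. ∎

**Proof of Theorem 8.** By Lemmas 9 and 11, every window of the output has $L_s\le\eta^b$, except with probability $2T\eta^2+\epsilon/4\le\epsilon/2$. In that case Lemma 7(b) gives

$$
\|P-Q\|_1\le TC_0\eta^{bc_0}\Delta_*^{-2}\le\epsilon
$$

for large $C_4$. Each iteration uses $O(TN_s)$ target samples and circuit runs, so the total cost is at most $(T/\epsilon\Delta_*)^C$. ∎

## References

[1] B. Zhang, M. W. Lee, T. Finke and Q. Zhuang, *Generative learning of time series with holographic quantum circuit sampling*, arXiv:2610.15083.

[2] J. R. McClean et al., Nat. Commun. **9**, 4812 (2018).

[3] M. S. Rudolph et al., npj Quantum Inf. **10**, 116 (2024).

[4] E. R. Anschuetz and B. T. Kiani, Nat. Commun. **13**, 7760 (2022).

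[5] H.-Y. Huang et al., *Learning shallow quantum circuits*, arXiv:2401.10095.

[6] X. You, S. Chakrabarti and X. Wu, arXiv:2205.12481; M. Larocca et al., Nat. Comput. Sci. **3**, 542 (2023).

[7] I. Sakos, A. Varvitsiotis, G. Korpas and W. Lin, *Global optimization for parametrized quantum circuits*, arXiv:2603.21757.

[8] M. Raginsky, A. Rakhlin and M. Telgarsky, *Non-convex learning via stochastic gradient Langevin dynamics*, COLT (2017).

[9] V. V. Shende, S. S. Bullock and I. L. Markov, IEEE Trans. Comput.-Aided Des. **25**, 1000 (2006).

[10] J.-G. Liu and L. Wang, Phys. Rev. A **98**, 062324 (2018).

[11] E. Mossel and S. Roch, Ann. Appl. Probab. **16**, 583 (2006); D. Hsu, S. M. Kakade and T. Zhang, J. Comput. Syst. Sci. **78**, 1460 (2012).

[12] M. Fanizza, N. Galke, J. Lumbreras, C. Rouzé and A. Winter, arXiv:2312.07516.

[13] M. Guţă and J. Kiukas, Commun. Math. Phys. **335**, 1397 (2015).

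[14] M. McKague and M. Mosca, arXiv:1006.0150.

[15] H.-K. Zhang, C. Zhu, S. Liu, S.-X. Zhang and T. Xiang, *Absence of poor local minima in matrix product states*, arXiv:2606.09988.

[16] T. W. B. Kibble, J. Phys. A **9**, 1387 (1976); N. Linial, SIAM J. Comput. **21**, 193 (1992).

[17] N. Berger, C. Kenyon, E. Mossel and Y. Peres, Probab. Theory Relat. Fields **131**, 311 (2005).

[18] R. Peierls, Proc. Camb. Philos. Soc. **32**, 477 (1936).

[19] M. F. Atiyah, Commun. Pure Appl. Math. **23**, 145 (1970).

[20] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry* (Springer, 1998), Corollary 2.6.7.
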